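# Sharp Complexity and Hessian Growth Conditions for a Derivative-Free Trust Region Algorithm with Nonmonotone Filter Technique

Claude

*Autonomous unpublished manuscript*

Gao, Cao, and Yang proposed a derivative-free trust region algorithm with a nonmonotone gradient filter for bound constrained optimization. Their theorem states that, with bounded model Hessians, a subsequence of the criticality measures tends to zero. After making three details of the algorithm precise, we determine its worst-case behavior. We assume that the objective is bounded below with a Lipschitz gradient, that model gradients are accurate to the order of the radius, and that steps give Cauchy decrease. If the model Hessians are bounded by a nondecreasing sequence $M_k$, subsequential convergence is guaranteed exactly when $\sum M_k^{-2}=\infty$. For bounded model Hessians and fixed dimension, the worst-case number of iterations needed to reach accuracy $\varepsilon$, over boxes of arbitrary size, has order $\varepsilon^{-4}\log(1/\varepsilon)$. The constant is necessarily exponential in the dimension. A small change in the acceptance test restores the classical condition $\sum M_k^{-1}=\infty$. With bounded model Hessians it also gives complexity $O(\varepsilon^{-2})$, with a constant polynomial in the dimension, and makes the whole sequence of criticality measures tend to zero.

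## 1. Introduction

Objective functions that are computed by simulation or measured in experiments often come without derivatives. We consider the problem

$$\min f(x) \tag{1a}$$

$$\text{subject to } x\in\Omega=\{x\in\mathbb R^n : l\le x\le u\}, \tag{1b}$$

where $-\infty\le l_i<u_i\le+\infty$ and only values of $f$ are available. With $P$ the projection onto $\Omega$, the criticality measure

$$\chi(x)=\|x-P(x-\nabla f(x))\|$$

vanishes exactly at the KKT points.

Gao, Cao, and Yang [1] treat this problem by combining derivative-free models, a nonmonotone ratio test, and a filter of projected gradients. Their main result [1, Theorem 7] is that $\liminf_k\chi(x_k)=0$. It assumes a twice continuously differentiable objective with Lipschitz Hessian, a bounded level set, bounded Hessians of the objective and of the models, and fully linear models. It gives no rate. We find the rate and the exact extent to which the bound on the model Hessians can be relaxed.

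### 1.1. Derivative-Free Trust Region Method

The convergence theory of derivative-free trust region methods is developed in [2]. For monotone methods, $O(\varepsilon^{-2})$ iteration bounds are known without constraints [3] and with convex constraints [4]. The dependence on the dimension is studied in [5, 6]. Bounds of the same order in $\varepsilon$ hold for a derivative-free method with bound constraints [7] and for nonmonotone direct search [8]. These analyses rely on a merit quantity that decreases, so they do not cover steps accepted by a gradient filter.

Fix a maximal radius $\Delta_{\max}$ and a number $F_0\ge f(x_0)$, and put $\mathcal L=\{x\in\Omega: f(x)\le F_0\}$.

**Assumption (B1).** The number $D=F_0-\inf_\Omega f$ is finite. For every $x\in\mathcal L$, the function $f$ has an $L$-Lipschitz gradient on $\{y\in\Omega:\|y-x\|_\infty\le\Delta_{\max}\}$.

**Definition 1.** A model $m(x+p)=f(x)+g^Tp+\frac12p^THp$ is *accurate at $x$ with radius $\Delta$* if

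$$\|g-\nabla f(x)\|\le\kappa_{eg}\Delta. \tag{2}$$

Its projected gradient is $\hat g=x-P(x-g)$, and its criticality measure is $\chi^m=\|\hat g\|$.

*Remark 2.* Fully linear models are accurate. So is any model whose gradient consists of feasible one-sided differences with steps $\min\{\Delta/\sqrt n,(u_i-l_i)/2\}$. That choice costs $n$ evaluations and gives $\kappa_{eg}=L/2$. Since $P$ is nonexpansive, (2) implies $|\chi(x)-\chi^m|\le\kappa_{eg}\Delta$.

### 1.2. Trust Region Method for Bound Constrained Optimization

At iteration $k$ the subproblem is

$$\min\ q_k(p)=g_k^Tp+\tfrac12p^TH_kp\quad\text{subject to } x_k+p\in\Omega,\ \|p\|_\infty\le\Delta_k. \tag{3}$$

Let $1\le M_0\le M_1\le\cdots$ satisfy $\|H_k\|\le M_k$. We require a feasible step $p_k$ with the Cauchy decrease

$$\mathrm{Pred}_k=-q_k(p_k)\ge\kappa_1\chi_k^m\min\{\Delta_k,\chi_k^m/M_k\}. \tag{4}$$

Because $g_k^T\hat g_k\ge\|\hat g_k\|^2$, the step $-\min\{\Delta_k/\chi_k^m,1/M_k\}\,\hat g_k$ satisfies (4) with $\kappa_1=1/2$. Hence so does a global solution of (3).

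Classical trust region methods tolerate unbounded model Hessians. Powell [9] allowed linear growth, Toint [10] used the condition $\sum M_k^{-1}=\infty$, and Diouane, Habiboullah, and Orban [11] obtained complexity bounds. We shall see that a filter changes this condition.

### 1.3. Nonmonotone Filter Technique

Filters are due to Fletcher and Leyffer [12]. The gradient filter was introduced by Gould, Sainvitu, and Toint [13] and extended to bound constraints in [14]. In these methods a ceiling limits the objective values, and the filter is emptied after a successful step on a nonconvex model. The paper [1] adds derivative-free models and the nonmonotone test of Ulbrich [15].

The first-order theorems of [1, 13, 14] are subsequential and assume bounded model Hessians, and [13] gives an example with a noncritical limit point. We know of no earlier complexity bound for these algorithms. Under (B1), (2), and (4), our contributions are as follows.

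(i) The conclusion of [1, Theorem 7] holds whenever $\sum M_k^{-2}=\infty$, without second derivatives or a bounded level set. For every nondecreasing sequence with $\sum M_k^{-2}<\infty$, it can fail on a smooth convex function of one variable.

(ii) With bounded model Hessians, every $O(\varepsilon^{-4}\log(1/\varepsilon))$ consecutive iterates include one with $\chi\le\varepsilon$. On boxes whose size depends on $\varepsilon$ and $n$, this order is attained with exact Taylor models and exact subproblem solutions. The constant must be exponential in $n$.

(iii) If the ceiling is lowered by a fraction $\theta>0$ of each ascent, the condition in (i) becomes $\sum M_k^{-1}=\infty$. With bounded model Hessians we then have $\sum_k\chi(x_k)^2\le C/\theta$, where $C$ is polynomial in $n$. The filter method thus matches the order $\varepsilon^{-2}$ of monotone methods.

Section 2 states the algorithm. Section 3 proves the upper bounds, Section 4 constructs the examples, and Section 5 concludes.

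*Notation.* The norm $\|\cdot\|$ is Euclidean or the induced operator norm. We write $\chi_k=\chi(x_k)$ and $1/0=+\infty$.

## 2. The Derivative-Free Trust Region Algorithm with Nonmonotone Filter Technique

Fix $\iota,\omega\in(0,1)$. The *criticality procedure* takes $x\in\mathcal L$ and $\Delta\le\Delta_{\max}$. For $i=0,1,\dots$ it builds a model that is accurate at $x$ with radius $\omega^i\Delta$. At the first $i$ with $\omega^i\Delta\le\iota\chi^m$, it returns that model and $\tilde\Delta=\omega^i\Delta$. Put $\kappa_c=1+\iota\kappa_{eg}$.

**Lemma 3.** *The returned model satisfies $\chi(x)\le\kappa_c\chi^m$. Every radius $\delta$ at which the procedure does not stop satisfies $\chi(x)\le\kappa_c\delta/\iota$. In particular, if the procedure never stops, then $x$ is a KKT point.*

*Proof.* At radius $\delta$ we have $\chi(x)\le\chi^m+\kappa_{eg}\delta$. Use $\delta\le\iota\chi^m$ for the first statement and $\chi^m<\delta/\iota$ for the second. □

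A trial point $x_k^+=x_k+p_k$ is judged by two criteria. The first is the ratio test of [15]. Let $a_0=f(x_0),a_1,\dots,a_i=f(x_k)$ be the values at the points accepted so far. Given an integer $\ell\ge1$ and $\lambda\in(0,1/\ell]$, set

$$R_k=\max\Big\{a_i,\ \sum_{t=0}^{\min\{i,\ell-1\}}\lambda_{kt}a_{i-t}\Big\},\qquad \lambda_{kt}\ge\lambda,\quad\sum_t\lambda_{kt}=1. \tag{5}$$

The ratio and the *ascent* are

$$\rho_k=\frac{R_k-f(x_k^+)}{\mathrm{Pred}_k},\qquad \nu_k=\max\{0,f(x_k^+)-R_k\}.$$

The second criterion is the filter test of [13]. Its margin is $\gamma=\tau/\sqrt n$ with $\tau\in(0,1)$. A vector $z$ is *acceptable* for a finite set $\mathcal F\subset\mathbb R^n$ if

$$\forall w\in\mathcal F\quad\exists j:\quad |z_j|<|w_j|-\gamma\|w\|. \tag{6}$$

**Algorithm 4.**

*Initialization Step.* Choose $x_0\in\Omega$, a ceiling $F_0\ge f(x_0)$, and a radius $\bar\Delta_0\in(0,\Delta_{\max}]$. Besides the constants above, choose $\eta_1\in(0,1)$, $0<\zeta<1<\varsigma$, $\beta>0$, and $\theta\in[0,1]$. Set $\mathcal F=\emptyset$ and $k=0$.

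*Step 1.* Apply the criticality procedure to $(x_k,\bar\Delta_k)$ to obtain $g_k,H_k,\chi_k^m,\tilde\Delta_k$. Set $\Delta_k=\min\{\max\{\tilde\Delta_k,\beta\chi_k^m\},\bar\Delta_k\}$.

*Step 2.* Compute a feasible step for (3) that satisfies (4). Evaluate $f(x_k^+)$, $\rho_k$, and $\nu_k$.

*Step 3.* Use the first case that applies.

- (a) If $f(x_k^+)+\theta\nu_k>F_k$, reject $x_k^+$.
- (b) If $\rho_k\ge\eta_1$, accept $x_k^+$ and call the iteration *successful*. If moreover $H_k$ is not positive semidefinite, set $F_{k+1}=f(x_k^+)$ and $\mathcal F=\emptyset$, and call the iteration a *reset*.
- (c) If $H_k$ is positive semidefinite, apply the criticality procedure to $(x_k^+,\Delta_k)$ to obtain $\hat g_k^+$. If $\hat g_k^+$ is acceptable, accept $x_k^+$, add $\hat g_k^+$ to $\mathcal F$, set $F_{k+1}=F_k-\theta\nu_k$, and call this a *filter iteration*. Otherwise reject $x_k^+$.
- (d) In the remaining case, reject $x_k^+$.

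Set $x_{k+1}=x_k^+$ after acceptance and $x_{k+1}=x_k$ after rejection. Unless it was set above, $F_{k+1}=F_k$.

*Step 4.* Choose

$$\bar\Delta_{k+1}\ \begin{cases}=\min\{\varsigma\Delta_k,\Delta_{\max}\}&\text{if $k$ is successful and }\Delta_k<\iota\chi_k^m,\\ \in[\Delta_k,\min\{\varsigma\Delta_k,\Delta_{\max}\}]&\text{if $k$ is successful and }\Delta_k\ge\iota\chi_k^m,\\ =\zeta\Delta_k&\text{otherwise.}\end{cases}$$

Increase $k$ by one and return to Step 1.

If a call of the criticality procedure never stops, the run ends at a KKT point by Lemma 3. Otherwise the run is infinite.

*Remark 5.* For $\theta=0$ this is Algorithm 4 of [1] without its stopping test, with $F_k$ in the role of $f_{\sup}$. We omit the flag RESTRICT, since the subproblem of [1] always contains the trust region constraint. Three details of the printed algorithm need to be made precise, and all our results refer to the following reading.

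1. Nonconvexity refers to the current model, and resets occur at successful nonconvex iterations. This is the rule of [13], and it is the one used in [1, Lemmas 12 and 14].
2. A trial point rejected by the ceiling counts as a failure in the radius update.
3. The vector offered to the filter comes from a model that has passed the criticality test. The argument of [1, Lemmas 14 and 15] needs this to pass from small filter entries to small values of $\chi$.

*Remark 6.* The parameter $\theta$ is our addition. For $\theta>0$ it makes the accepted ascents summable without prescribing them in advance. Summable nonmonotonicity is a familiar condition in line search methods; see [16].

## 3. Global Convergence for First-Order Critical Points

We collect the requirements on the models and steps.

**Assumption (B2).** All models are accurate with the same $\kappa_{eg}$. The sequence $M_k\ge1$ is nondecreasing, $\|H_k\|\le M_k$, and (4) holds with a fixed $\kappa_1>0$.

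The hypotheses of [1, Theorem 7] imply (B1) and (B2) with $F_0=f(x_0)$ and constant $M_k$. Indeed, a $C^2$ function on $\Omega$ with a bounded level set satisfies (B1), and the decrease condition [1, (6)] implies (4) because $\Delta_k\le\Delta_{\max}$.

In this section $C$ denotes constants that depend only on $n,L,D,\kappa_{eg},\kappa_1$ and the parameters other than $\theta$. When the other data are fixed, they are bounded by polynomials in $n$. In statements that assume bounded $M_k$, they may also depend on $\sup_kM_k$. Put

$$\Phi(\varepsilon)=(7/\tau)^n\log(2/\varepsilon).$$

**Theorem 7.** *Suppose that (B1) and (B2) hold.*

*(i) Let $\varepsilon\in(0,1]$ and suppose that $\chi_k>\varepsilon$ for $k_0\le k\le K$. Let $r$ be the number of resets in $I=\{k_0,\dots,K-1\}$. Then*

$$\sum_{k\in I}M_k^{-1}\le C\varepsilon^{-2}\min\{\theta^{-1},(1+r)\Phi(\varepsilon)\}, \tag{7}$$

$$\sum_{k\in I}M_k^{-2}\le C\varepsilon^{-4}\Phi(\varepsilon). \tag{8}$$

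*In particular, if $M_k$ is bounded, then*

$$K-k_0\le C\varepsilon^{-2}\min\{\theta^{-1},\varepsilon^{-2}\Phi(\varepsilon)\}. \tag{9}$$

*(ii) An infinite run satisfies $\liminf_k\chi_k=0$ if $\sum M_k^{-2}=\infty$. If $\theta>0$, or if all the $H_k$ are positive semidefinite, then $\sum M_k^{-1}=\infty$ suffices.*

*(iii) If $\theta>0$ and $M_k$ is bounded, then $\sum_k\chi_k^2\le C/\theta$. Hence $\chi_k\to0$ along an infinite run, and every limit point of that run is a KKT point.*

The proof rests on Lemmas 8–13, in which (B1) and (B2) are assumed. Without loss of generality $L\ge1$. Put $\mu=\max\{\iota,\beta\}$. Step 1 and Lemma 3 give

$$\tilde\Delta_k\le\Delta_k\le\min\{\bar\Delta_k,\mu\chi_k^m\},\qquad\chi_k\le\kappa_c\chi_k^m, \tag{10}$$

$$\Delta_k=\bar\Delta_k\quad\text{or}\quad\chi_k\le\kappa_c\Delta_k/(\iota\omega). \tag{11}$$

Let $S$ be the set of successful iterations. For a set $I$ of consecutive iterations, let $V(I)$ be the sum of $\nu_k$ over the filter iterations in $I$.

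**Lemma 8.** *The ceilings are nonincreasing and $f(x_k)\le F_k$. Every filter iteration has $\nu_k\le D$, and $\theta V(I)\le D$. Moreover, $\chi\le G:=\max\{1,\sqrt{2LD},2D/\Delta_{\max}\}$ on $\mathcal L$.*

*Proof.* The first statement follows by induction from Step 3. Thus all accepted values and all ceilings lie in $[\inf_\Omega f,F_0]$. Since $R_k\ge f(x_k)$, a filter iteration has $\nu_k\le D$. It lowers the ceiling by $\theta\nu_k$, so $\theta V(I)\le D$.

Let $x\in\mathcal L$ have $\chi(x)>0$. Put $d=P(x-\nabla f(x))-x$ and $t=\min\{1/L,\Delta_{\max}/\chi(x)\}$. Since $\nabla f(x)^Td\le-\chi(x)^2$, we get $f(x+td)\le f(x)-t\chi(x)^2/2$. Hence $t\chi(x)^2\le2D$, which gives $\chi(x)\le G$. □

**Lemma 9.** *There is a constant $A$ with $\kappa_c\le A\le C$ such that, at every iteration,*

$$\chi_k\le AM_k\Delta_k,\qquad \mathrm{Pred}_k\ge\frac{\kappa_1}{\kappa_cA}\,\frac{\chi_k^2}{M_k}. \tag{12}$$

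*Proof.* Put $\kappa=\sqrt n\,\kappa_{eg}+n(L+1)/2$. By (2), (10), and $\|p_k\|\le\sqrt n\Delta_k$,

$$|f(x_k)-f(x_k^+)-\mathrm{Pred}_k|\le\kappa M_k\Delta_k^2.$$

Let $c_1=\min\{1,\kappa_1(1-\eta_1)/\kappa\}$ and suppose that $M_k\Delta_k\le c_1\chi_k^m$. Then $\mathrm{Pred}_k\ge\kappa_1\chi_k^m\Delta_k$, and so $f(x_k)-f(x_k^+)\ge\eta_1\mathrm{Pred}_k$. Thus $\nu_k=0$, the ceiling test is passed, and $k\in S$. Consequently

$$k\notin S\ \Longrightarrow\ \chi_k\le(\kappa_c/c_1)M_k\Delta_k. \tag{13}$$

Nonexpansiveness of $P$ also gives $\chi_{k+1}\le\chi_k+L'\Delta_k$, where $L'=(2+L)\sqrt n$. Define

$$A=\max\Big\{\frac G{\bar\Delta_0},\ \frac{\kappa_c}{\iota\omega},\ \frac{\kappa_c/c_1+L'}{\zeta},\ \frac{\kappa_c}\iota+L',\ \frac{L'}{\varsigma-1}\Big\}.$$

By (11), the first inequality in (12) follows from $\chi_k\le AM_k\bar\Delta_k$. We prove the latter by induction. It holds for $k=0$ by Lemma 8. For the induction step there are four cases.

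- If $k\notin S$, then (13) gives $\chi_{k+1}\le(\kappa_c/c_1+L')M_k\Delta_k\le AM_k\bar\Delta_{k+1}$.
- If $k\in S$ and $\Delta_k\ge\iota\chi_k^m$, then $\chi_{k+1}\le(\kappa_c/\iota+L')\Delta_k\le A\bar\Delta_{k+1}$.
- If $\bar\Delta_{k+1}=\Delta_{\max}$, then $\chi_{k+1}\le G\le A\bar\Delta_{k+1}$.
- Otherwise $\bar\Delta_{k+1}=\varsigma\Delta_k$, and $\chi_{k+1}\le(AM_k+L')\Delta_k\le AM_k\bar\Delta_{k+1}$.

Since $1\le M_k\le M_{k+1}$, the induction is complete. The second inequality in (12) follows from the first, (4), and (10). □

The next lemma adapts the induction of [15] and [1, Lemma 9] so that filter iterations are included.

**Lemma 10.** *For every $I=\{k_0,\dots,K-1\}$,*

$$\lambda\eta_1\sum_{k\in S\cap I}\mathrm{Pred}_k\le D+V(I).$$

*Proof.* Suppose that the accepted step from $a_i$ to $a_{i+1}$ occurs at iteration $k$. If $k\in I$, put $(d_i,b_i)=(\eta_1\mathrm{Pred}_k,0)$ for a successful iteration and $(d_i,b_i)=(0,\nu_k)$ for a filter iteration. In both cases $a_{i+1}\le R_k+b_i-d_i$. For earlier steps put $d_i=b_i=0$, and let $d_{-1}=0$.

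With $B_i=F_0+\sum_{j<i}(b_j-\lambda d_j)$, we claim that

$$a_i\le B_i-(1-\lambda)d_{i-1} \tag{14}$$

for all accepted values up to $f(x_K)$. Up to $f(x_{k_0})$ this only says that $a_i\le F_0$.

Assume (14) up to index $i$, and let the next accepted step occur at $k\in I$. For $0\le t\le\min\{i,\ell-1\}$,

$$a_{i-t}\le B_i+\lambda\sum_{s=0}^{t-1}d_{i-1-s}-(1-\lambda)d_{i-1-t}.$$

Average these inequalities with the weights $\lambda_{kt}$. The coefficient of $d_{i-1-s}$ is

$$\lambda\sum_{t>s}\lambda_{kt}-(1-\lambda)\lambda_{ks}\le\lambda-\lambda_{ks}\le0.$$

Also $a_i\le B_i$. Hence $R_k\le B_i$, and $a_{i+1}\le B_i+b_i-d_i=B_{i+1}-(1-\lambda)d_i$. This proves (14). The lemma follows from (14) at $f(x_K)\ge\inf_\Omega f$. □

We shall twice use summation by parts in the following form. If $w_k\ge0$ is nonincreasing on $I$, then

$$\sum_{j=k_0}^k\alpha_j\le\sum_{j=k_0}^k\alpha'_j\ \text{ for all }k\in I\quad\Longrightarrow\quad\sum_{k\in I}\alpha_kw_k\le\sum_{k\in I}\alpha'_kw_k. \tag{15}$$

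Weighting the iterations by $w_k=1/M_k$ goes back to [9, 10].

**Lemma 11.** *In the setting of Theorem 7(i), $\sum_{k\in I}M_k^{-1}\le C\varepsilon^{-2}(1+V(I))$.*

*Proof.* For $k\in I$, let $s$ be the number of successful iterations among $k_0,\dots,k-1$. By (12) and Step 4,

$$\frac{\varepsilon}{AM_k}\le\Delta_k\le\Delta_{\max}\,\varsigma^{s}\zeta^{k-k_0-s}.$$

Taking logarithms gives

$$k-k_0+1\le C\big(|S\cap\{k_0,\dots,k\}|+\log(2/\varepsilon)+\log M_k\big).$$

Apply (15) with $w_k=1/M_k$, reading $M_{k_0-1}$ as $1$. Since

$$\frac{\log M_k-\log M_{k-1}}{M_k}\le\frac1{M_{k-1}}-\frac1{M_k},$$

we obtain

$$\sum_{k\in I}M_k^{-1}\le C\Big(\sum_{k\in S\cap I}M_k^{-1}+\log(2/\varepsilon)+1\Big).$$

By (12) and Lemma 10, the sum on the right is at most $C\varepsilon^{-2}(D+V(I))$. □

It remains to bound the ascent without using $\theta$. The following packing estimate is a quantitative form of the compactness argument in [13].

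**Lemma 12.** *In the setting of Theorem 7(i), $V(I)\le C(1+r)\Phi(\varepsilon)$.*

*Proof.* The resets divide $I$ into at most $r+1$ parts. Consider the vectors added to the filter during one part, with their components replaced by absolute values. Each belongs to an iterate $x_{k+1}$ with $k+1\le K$. By Lemmas 3 and 8, their norms lie in $[\varepsilon/\kappa_c,\ G+\kappa_{eg}\Delta_{\max}]$. This interval is covered by at most $C\log(2/\varepsilon)$ intervals $[\varrho,2\varrho)$.

By (6), any two of the vectors with norms in $[\varrho,2\varrho)$ are more than $\gamma\varrho$ apart in the maximum norm. The cubes $z+[0,\gamma\varrho]^n$ attached to them are therefore disjoint. They lie in the nonnegative orthant and, since $\gamma\sqrt n<1$, in the ball of radius $3\varrho$. The unit ball has volume at most $(2\pi e/n)^{n/2}$, so the number of cubes is at most

$$2^{-n}(2\pi e/n)^{n/2}(3/\gamma)^n\le(7/\tau)^n.$$

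Thus each part contains at most $C\Phi(\varepsilon)$ filter iterations, and each of these has $\nu_k\le D$. □

**Lemma 13.** *In the setting of Theorem 7(i), the resets $k_1<\dots<k_r$ in $I$ satisfy $\sum_{j=1}^rM_{k_j}^{-1}\le C\varepsilon^{-2}$.*

*Proof.* Let $1\le j\le r-\ell$. The $\ell$ iterations $k_j,\dots,k_{j+\ell-1}$ all accept their trial points. Hence every value used in (5) at iteration $k_{j+\ell}$ belongs to an iterate of index at least $k_j+1$. By Lemma 8, $R_{k_{j+\ell}}\le F_{k_j+1}$, and so

$$F_{k_{j+\ell}+1}\le F_{k_j+1}-\eta_1\mathrm{Pred}_{k_{j+\ell}}.$$

Summing over $j$ gives $\eta_1\sum_{j>\ell}\mathrm{Pred}_{k_j}\le\ell D$. Use (12) for $j>\ell$ and $M_{k_j}\ge1$ for $j\le\ell$. □

*Proof of Theorem 7.* (i) Inequality (7) follows from Lemmas 8, 11, and 12. Applied to each initial segment of $I$, it gives

$$\sum_{j=k_0}^kM_j^{-1}\le C\varepsilon^{-2}\Phi(\varepsilon)\big(1+\#\{\text{resets among }k_0,\dots,k\}\big),\qquad k\in I.$$

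Now (15) with $w_k=1/M_k$ and Lemma 13 yield

$$\sum_{k\in I}M_k^{-2}\le C\varepsilon^{-2}\Phi(\varepsilon)\Big(1+\sum_{j=1}^rM_{k_j}^{-1}\Big)\le C\varepsilon^{-4}\Phi(\varepsilon).$$

This is (8). For bounded $M_k$, (7) and (8) imply (9).

(ii) If $\liminf_k\chi_k>0$, then part (i) applies with fixed $\varepsilon$ and $k_0$ and arbitrarily large $K$. By (8), $\sum M_k^{-2}<\infty$. If $\theta>0$ or there are no resets, then (7) gives $\sum M_k^{-1}<\infty$.

(iii) For bounded $M_k$, (4) and (10) give $\Delta_k^2\le C\,\mathrm{Pred}_k$. Moreover, $\bar\Delta_{k+1}\le\zeta\bar\Delta_k$ for $k\notin S$ and $\bar\Delta_{k+1}\le\varsigma\Delta_k$ for $k\in S$. With $I=\{0,\dots,K-1\}$, Lemma 10 therefore gives, for every $\theta\in[0,1]$,

$$(1-\zeta^2)\sum_{k=0}^K\bar\Delta_k^2\le\bar\Delta_0^2+\varsigma^2\sum_{k\in S\cap I}\Delta_k^2\le C(1+V(I)). \tag{16}$$

The proof of Lemma 9 shows that $\chi_k\le C\bar\Delta_k$, and $V(I)\le D/\theta$ by Lemma 8. Hence $\sum_k\chi_k^2\le C/\theta$. The statement about limit points follows from the continuity of $\chi$. □

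The inner loops do not increase the order of the bound.

**Corollary 14.** *Suppose that (B1) and (B2) hold, that $M_k$ is bounded, and that each model costs at most $N_m\ge1$ evaluations of $f$. If $\chi>\varepsilon$ at $x_0$ and at the first $K$ trial points, where $\varepsilon\in(0,1]$, then the first $K$ iterations use at most $CN_m\varepsilon^{-2}\min\{\theta^{-1},\varepsilon^{-2}\Phi(\varepsilon)\}$ evaluations.*

*Proof.* Iteration $k$ calls the criticality procedure at most twice, with initial radii at most $\bar\Delta_k$. By Lemma 3, every radius at which a call does not stop exceeds $\iota\varepsilon/\kappa_c$. A call therefore builds at most

$$1+\sum_{i\ge0}\Big(\frac{\kappa_c\omega^i\bar\Delta_k}{\iota\varepsilon}\Big)^2\le1+C\varepsilon^{-2}\bar\Delta_k^2$$

models. Sum over $k$, and use (9) and (16). Lemmas 8, 12, and 13 give $1+V(I)\le C\min\{\theta^{-1},\varepsilon^{-2}\Phi(\varepsilon)\}$. □

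## 4. Worst-Case Examples

Both examples use exact gradients and global solutions of (3), so the slow behavior is not caused by gradient errors. With exact gradients, Steps 1 and 4 give

$$\min\{\bar\Delta_k,\omega\iota\chi_k\}\le\Delta_k\le\mu\chi_k,\qquad \bar\Delta_{k+1}\ge\min\{\varsigma\Delta_k,\iota\chi_k,\Delta_{\max}\}\ \text{ for }k\in S. \tag{17}$$

Throughout this section $F_0=f(x_0)$ and $c_0=\min\{\omega\iota,\ \iota/\varsigma,\ \bar\Delta_0/2\}$.

### 4.1. Sharpness of the Growth Condition

**Theorem 15.** *Let $n=1$ and $\theta=0$, and let the other parameters be arbitrary. Let $M_k\ge1$ be nondecreasing with $\sum M_k^{-2}<\infty$. There are a convex $C^\infty$ function, a compact interval $\Omega$, and an infinite run of Algorithm 4 with exact gradients, $|H_k|\le M_k$, and exact subproblem solutions, such that $\chi_k=1$ for all $k$.*

*Proof.* Put $\varrho=c_0/6$. By mollifying $|x|$, choose a smooth, convex, 1-Lipschitz function with $f(x)=|x|$ for $|x|\ge\varrho$. Since $M_k\to\infty$, we can choose $k_0$ so that $M=M_{k_0}$ satisfies

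$$\frac\ell M<\varrho,\qquad\sum_{i\ge0}\min\{c_0\varsigma^{-i},1/M\}<\varrho,\qquad\sum_{k\ge k_0}M_k^{-2}\le\frac{\eta_1\varrho^2}2. \tag{18}$$

For $k<k_0$, take $H_k=0$ and the smallest radius permitted by Step 4. On the half-line where $f(x)=x$, these iterations are successful and their radii do not depend on $x_0$. Take

$$x_0=4\varrho+\sum_{k<k_0}\Delta_k,\qquad\Omega=\{x:|x|\le x_0+\Delta_{\max}+1\}.$$

Then $x_{k_0}=4\varrho$. The bounds affect neither the steps nor $\chi$ at any iterate below.

We now repeat a cycle of three phases. Cycle $j$ starts with $|x|=y_j\in[3\varrho,4\varrho]$, an empty filter, and a ceiling of at least $y_j$. Initially $y_1=4\varrho$. All iterates will have $|x_k|>\varrho$, hence $\chi_k=1$. If some phase never ends, the theorem therefore already holds.

*Descent.* Use $H_k=M_k$ until $|x_k|\le2\varrho$. Each step goes toward the origin and has length $\min\{\Delta_k,1/M_k\}<\varrho$. The function is linear along it, so the iteration is successful. Let $I_j$ be the set of these iterations. They cover a distance of at least $\varrho$, so

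$$\sum_{k\in I_j}M_k^{-1}\ge\varrho. \tag{19}$$

By (18), the phase has more than $\ell$ steps, and its last $\ell$ values are below $3\varrho$.

By (17), $\Delta_{k+1}\ge\min\{\varsigma\Delta_k,c_0\}$ for $k\in I_j$. If all radii in $I_j$ were below $c_0$, the second inequality in (18) would make the distance covered less than $\varrho$. Hence the radius reaches $c_0=6\varrho$, and it is still at least $c_0$ at the iteration following the phase.

*Jump.* Put $d=|x_k|+y_j\in(4\varrho,6\varrho]$ and take $H_k=1/d\le M_k$. The solution of (3) crosses the origin and has $|x_k^+|=y_j$. The ceiling test is passed, the model is convex, and the filter is empty. The point is accepted.

*Reset.* Use $H_k=-M_k$ until a step is accepted. Here $R_k=f(x_k)=y_j$, because the other values in (5) are below $3\varrho$. The step has length $\Delta_k$ and goes toward the origin, with

$$\mathrm{Pred}_k=\Delta_k+\tfrac12M_k\Delta_k^2,\qquad R_k-f(x_k^+)\le\Delta_k.$$

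The model is nonconvex, so acceptance requires $\rho_k\ge\eta_1$. By (19) and the monotonicity of $M_k$, the accepted step therefore satisfies

$$\Delta_k\le\frac2{\eta_1M_k}\le\frac2{\eta_1\varrho}\sum_{i\in I_j}M_i^{-2}.$$

The sets $I_j$ are disjoint, so by (18) these lengths add up to at most $\varrho$ over all cycles. The step empties the filter and sets the ceiling to $y_{j+1}=y_j-\Delta_k\ge3\varrho$. The next cycle can begin. □

For example, if $\theta=0$ and $M_k=(k+1)^a$ with $a\ge0$, convergence is guaranteed exactly when $a\le1/2$. The linear growth allowed in [9] can make the filter method fail.

The other condition in Theorem 7(ii) is also necessary, for the classical reason. If $\sum M_k^{-1}<\infty$, take $f(x)=x$ on $[0,\infty)$, $H_k=M_k$, and $x_0=1+\sum M_k^{-1}$. The exact steps have length at most $1/M_k$, so $\chi_k=1$ for all $k$.

### 4.2. Sharpness of the Complexity Bound

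We prescribe the data at the iterates and then interpolate, a technique of Cartis, Gould, and Toint [17].

**Theorem 16.** *Fix all parameters of Algorithm 4 other than $\theta$. There are constants $\Lambda,c>0$, depending only on those parameters, with the following property. Let $n\ge1$, $\theta\in[0,1]$, and $0<\varepsilon\le c/n$. Then there are a bounded box $\Omega$ and a function $f\in C^\infty(\mathbb R^n)$, whose derivatives of orders $0$ to $3$ are bounded by $\Lambda$, and a run with exact second-order Taylor models and exact subproblem solutions, such that $\chi_k>\varepsilon$ for $0\le k\le K$, where*

$$K\ge\frac{c}{n^2\varepsilon^2}\min\Big\{\frac1\theta,\ \lceil1/\tau\rceil^n\,\frac{\log(1/\varepsilon)}{\varepsilon^2}\Big\}. \tag{20}$$

*There is also such an example with $H_k=0$ for $0\le k\le K$ and*

$$K\ge\frac{c}{n\varepsilon^2}\min\big\{\theta^{-1},\ \lceil1/\tau\rceil^n\log(1/\varepsilon)\big\}. \tag{21}$$

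*Proof.* Constants in this proof do not depend on $n$, $\theta$, or $\varepsilon$. Put

$$\mathbf e=(1,\dots,1)^T/\sqrt n,\qquad\xi=2\sqrt n\,\varepsilon,\qquad N=\lceil\xi^{-2}\rceil,\qquad h=c_0\xi.$$

For small $c$ we have $\xi\le\sqrt\varepsilon\le\sqrt c$. We may thus assume that $\xi<\zeta$ and $h\mu\le2$.

*Part 1: a long sequence of acceptable vectors.* Let $m=\lceil1/\tau\rceil\ge2$. Choose $o\in(0,1)$ with $(m-1+o)\tau<1$. List the set

$$W=\{o,1+o,\dots,m-1+o\}^n$$

in order of nonincreasing coordinate sum. If $w$ precedes $w'$, then $w'_j\le w_j-1$ for some $j$, while $\gamma\|w\|<1$. Thus $w'$ is acceptable for $\{w\}$.

For a largest coordinate $w_j$ of any $w\in W$, we have $w_j-\gamma\|w\|\ge(1-\tau)o$. Put $\sigma=(1-\tau)o/m$. Every coordinate of a vector in $\sigma W$ is less than $(1-\tau)o$, so all these vectors are acceptable for $W$.

Let $j_*$ be the largest integer with $\zeta\sigma^{j_*}>\xi$. Concatenate the blocks

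$$\frac{\zeta\sigma^j}{m\sqrt n}\,W,\qquad j=0,\dots,j_*-1,$$

and append $\xi\mathbf e$. The appended vector is acceptable for block $j$ because $\xi<\zeta\sigma^{j+1}$. We obtain positive vectors $w^{(1)},\dots,w^{(Q)}$, each acceptable for its predecessors, with

$$\xi\le\|w^{(i)}\|\le\zeta,\qquad w^{(Q)}=\xi\mathbf e,\qquad Q=m^nj_*+1\ge c'm^n\log(1/\varepsilon). \tag{22}$$

Here $c'>0$ is a constant, and the last inequality holds once $c$ is small.

*Part 2: the derivatives at the iterates.* Start at $x_0=0$. We prescribe

$$\nabla f(x_k)=-v_k/\sqrt n,\qquad\nabla^2f(x_k)=-h_k\mathbf e\mathbf e^T,$$

where $v_k$ has positive components, $v_0=\xi\mathbf e$, and $h_k\in\{0,h\}$.

Put $\delta=\min\{\varsigma-1,1\}$. To *accelerate* means to use $v_{k+1}=v_k+\delta\|v_k\|^2\mathbf e$ as long as $\|v_k\|<1$. An acceleration ends after finitely many steps, with norm in $[1,2)$. By telescoping $\mathbf e^Tv_k$, the sum of $\|v_k\|^2$ over its steps is at most $2/\delta$.

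The run consists of $J=\min\{\lfloor1/\theta\rfloor,NQ\}$ cycles. Cycle $j$ has five stages:

- (a) accelerate;
- (b) take one step to $v=\xi\mathbf e$;
- (c) take $N$ steps with $v=\xi\mathbf e$;
- (d) accelerate;
- (e) take one step, the *jump*, to $v=w^{(i)}$, where $i\equiv j\pmod Q$ and $1\le i\le Q$.

Set $h_k=h$ at the points reached by a jump to $w^{(Q)}$, and $h_k=0$ elsewhere.

This determines the total number $K\ge JN$ of steps. Take $\Omega=\{x:\|x\|_\infty\le(K+1)\Delta_{\max}+2\}$. The bounds are then inactive, and $\chi_k=\|v_k\|/\sqrt n\ge2\varepsilon$. The unique solution of (3) is $p_k=s_k\mathbf e$ with $s_k=\sqrt n\Delta_k$, because this corner minimizes both terms of $q_k$ and is the only minimizer of the linear term. By (17), $s_k\le\mu\|v_k\|$. With $\alpha_k=\mathbf e^Tv_k/\sqrt n$, we get

$$\mathrm{Pred}_k=\alpha_ks_k+\tfrac12h_ks_k^2\le2\mu\|v_k\|^2. \tag{23}$$

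*Part 3: the values and the acceptance tests.* Let $f_0=0$. In stages (a)–(d) put $f_{k+1}=f_k-\mathrm{Pred}_k$. These iterations have $\nu_k=0$ and $\rho_k\ge1$, so they are successful. By (23), their total decrease in one cycle is at most $B=2\mu(6+4/\delta)$.

Let $Y_j$ be the value at the start of cycle $j$. If the first step of the cycle is a reset, let $Y_j'$ be the value after that step. Otherwise let $Y_j'=Y_j$. Just before the jump, the ceiling is at least $Y_j'$ and the current value is at least $Y_j-B$.

Prescribe the value $Y_{j+1}=Y_j'-\theta B$ after the jump. Then $\nu_k\le B$, so the ceiling test is passed. The model from which the jump is taken has $H_k=0$. Every jump to $w^{(Q)}$ is followed by a reset. Hence, up to a common scalar factor, the filter contains only predecessors of the new vector $w^{(i)}$. The jump is therefore accepted in Step 3(b) or Step 3(c).

There are at most $N$ resets. Each starts from $v=\xi\mathbf e$ and so has $\mathrm{Pred}_k\le2\mu\xi^2$. Since $N\xi^2\le2$ and $J\theta\le1$, all the values satisfy

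$$-2B-4\mu\le f_k\le0. \tag{24}$$

*Part 4: the step lengths.* We claim that

$$c_0\|v_k\|\le s_k\le\mu\|v_k\|. \tag{25}$$

The upper bound was noted above. By (17), the lower bound follows from $\bar\Delta_k\ge c_0\chi_k$, which we prove by induction. It holds for $k=0$.

In stages (a)–(d) we have $\chi_{k+1}\le\min\{\varsigma\chi_k,2\}$. The definition of $c_0$ and (17) then give

$$\bar\Delta_{k+1}\ge\min\{\varsigma c_0\chi_k,\iota\chi_k,\Delta_{\max}\}\ge c_0\chi_{k+1}.$$

At a jump, $\|v_k\|\ge1$ and $\|v_{k+1}\|\le\zeta$. Hence $\bar\Delta_{k+1}\ge\zeta\Delta_k\ge c_0\chi_{k+1}$. This proves (25). In particular, $h\le s_k\le2\mu$ for every step.

*Part 5: interpolation.* Write $x_k=t_k\mathbf e$, so that $t_{k+1}=t_k+s_k$. Define

$$T_k(t)=f_k-\alpha_k(t-t_k)-\tfrac12h_k(t-t_k)^2,\qquad z_k=-\big(v_k-(\mathbf e^Tv_k)\mathbf e\big)/\sqrt n.$$

For a step in stage (a), (c), or (d), we have $z_{k+1}=z_k$. At $t_{k+1}$, the quadratic $T_{k+1}-T_k$ vanishes. Its first derivative there has modulus at most $\|v_k\|^2+hs_k\le(c_0^{-2}+1)s_k^2$, and its second derivative has modulus at most $h\le s_k$.

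For a step in stage (b) or (e), we have $c_0\le s_k\le2\mu$, and all the data are bounded, by (24) and $\|v_k\|\le2$. Thus there is a constant $\Lambda_0$ such that, for every step,

$$|(T_{k+1}-T_k)^{(i)}|\le\Lambda_0s_k^{3-i}\ \text{ on }[t_k,t_{k+1}]\quad(0\le i\le3),\qquad\|z_{k+1}-z_k\|\le\Lambda_0s_k^3. \tag{26}$$

Add the nodes $t_0-1$ and $t_K+1$ with $T=0$ and $z=0$. After increasing $\Lambda_0$, (26) also holds on the two new unit intervals.

Fix a smooth function $\psi:[0,1]\to[0,1]$ that equals $0$ near $0$ and $1$ near $1$. On $[t_k,t_{k+1}]$ put

$$\varphi(t)=T_k(t)+\psi\Big(\frac{t-t_k}{s_k}\Big)\big(T_{k+1}(t)-T_k(t)\big),\qquad z(t)=z_k+\psi\Big(\frac{t-t_k}{s_k}\Big)(z_{k+1}-z_k).$$

Extend both functions by zero. They are smooth, and by (26) their derivatives of orders $0$ to $3$ are uniformly bounded. Finally, define

$$f(t\mathbf e+y)=\varphi(t)+\frac{z(t)^Ty}{\sqrt{1+\|y\|^2}},\qquad y\perp\mathbf e.$$

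The map $y\mapsto y/\sqrt{1+\|y\|^2}$ and its first three derivatives are bounded by absolute constants. Hence the derivatives of $f$ of orders $0$ to $3$ are bounded by a constant $\Lambda$. Near $t_k$ we have $\varphi=T_k$ and $z=z_k$, so $f$ has the prescribed value, gradient, and Hessian at $x_k$.

Now (20) follows from $K\ge JN$, $N\ge1/(4n\varepsilon^2)$, and (22), after decreasing $c$. For (21), use $J=\min\{\lfloor1/\theta\rfloor,Q\}$ cycles and set every $h_k=0$. No reset is then needed, and the rest of the proof is unchanged. □

These functions satisfy all the hypotheses of [1, Theorem 7]. For fixed $n$, (20) matches (9) in both $\varepsilon$ and $\theta$, and (21) matches (7) for bounded $M_k$ and $r=0$.

## 5. Conclusion

We have analyzed the algorithm of [1], read as in Remark 5, under assumptions (B1) and (B2).

(i) Bounded model Hessians can be replaced by $\sum M_k^{-2}=\infty$, and by no weaker condition on the nondecreasing bounds $M_k$.

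(ii) With bounded model Hessians and fixed dimension, the worst-case iteration count has order $\varepsilon^{-4}\log(1/\varepsilon)$. If all models are convex, it has order $\varepsilon^{-2}\log(1/\varepsilon)$. The logarithm comes from the capacity of the filter, and the additional factor $\varepsilon^{-2}$ comes from the resets.

(iii) Taking $\theta>0$ restores the condition $\sum M_k^{-1}=\infty$. With bounded model Hessians it gives $\chi_k\to0$ and an $O(\theta^{-1}\varepsilon^{-2})$ bound whose constant is polynomial in $n$.

(iv) Two questions remain open. For $\theta=0$, we have located the base of the exponential dependence on $n$ only between $\lceil1/\tau\rceil$ and $7/\tau$. Also, the boxes in Theorem 16 grow with $1/\varepsilon$, so a better rate on a fixed bounded box is not excluded.
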